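# A short multiplier-free proof of global convergence for a nonmonotone trust-region method for minimax problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problem; Nonmonotone trust region; Curvilinear search; Second-order correction; Global convergence

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Wang and Wang [Appl. Math. Comput. 219 (2013) 8033–8041]: every accumulation point of their nonmonotone trust-region method with curvilinear search is a K-T point of the minimax problem. We assume that the functions are continuously differentiable and that the model matrices are bounded and uniformly positive definite. The other three hypotheses of the original theorem are not needed: a compact level set, a linear independence condition, and bounded trust-region multipliers. The proof rests on one convexity estimate, which covers the ratio test and the curvilinear search together.

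## 1. Introduction

Let $f_i:\mathbf R^n\to\mathbf R$, $i\in P=\{1,\dots,p\}$, be continuously differentiable. We study the problem

$$\min_{x\in\mathbf R^n}F(x),\qquad F(x)=\max_{i\in P}f_i(x).\tag{1.1}$$

Write $I_A(x)=\{i:f_i(x)=F(x)\}$. A point $x^*$ is a *K-T point* of (1.1) if

$$0\in\operatorname{conv}\{\nabla f_i(x^*):i\in I_A(x^*)\}.\tag{1.2}$$

Equivalently, $(x^*,F(x^*))$ satisfies the Kuhn–Tucker conditions for minimizing $z$ subject to $f_i(x)\le z$, $i\in P$.

Trust-region methods for a class of problems containing (1.1) were developed by Fletcher [1] and Yuan [2]. Fletcher [3] added a second-order correction to avoid the Maratos effect, and Yuan [4] proved its superlinear convergence. Burke [5] and Burke and Engle [6] give general convergence theories for monotone methods. For minimax problems, Zhou and Tits [7] used a nonmonotone search along an arc, and trust regions were combined with curve searches in [8,9].

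Zhang and Hager [10] proposed comparing a trial value with a weighted average of earlier function values. Mo et al. [11] carried this rule over to smooth trust-region methods, and Wang and Wang [12] to (1.1). The main theorem of [12], Theorem 3.1 there, says that every accumulation point of the iterates is a K-T point. Its proof works through the optimality conditions of the subproblem. It assumes that the trust-region multipliers are bounded and that the active constraint gradients are linearly independent, and it uses two lemmas on multipliers whose proofs are referred to [9].

In this paper we prove that theorem from function values of the model, without multipliers. The search arc lies in the triangle with vertices $0$, the trial step and the corrected step. Convexity of the model on this triangle gives one inequality that holds whenever either acceptance test fails. Near a point that is not a K-T point, this inequality allows only finitely many failures. The radius then cannot keep shrinking, although the decrease in the averaged function values forces it to.

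The individual tools are classical. Lemma 3.1 is the usual descent property of the average in [10,11]; see also De Marchi [13, Lemmas 4.2 and 4.3]. Bounding the predicted reduction by convexity is standard in composite optimization [2,6], and the relation between the corrected and uncorrected models underlies [3,4]. Examining the last rejected stepsize is the usual Armijo argument, and summing step lengths near a nonstationary point is a familiar trust-region device [14, Chapter 6]. Our contribution is to combine them through Lemma 3.2. We treat global convergence only, and do not address the local rate stated without proof in [12, Theorem 3.2].

Section 2 describes the algorithm, Section 3 contains the proof, and Section 4 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $F_k=F(x_k)$.

## 2. Algorithm

Given an iterate $x_k$, a radius $\Delta_k>0$ and a symmetric positive definite matrix $B_k$, define the convex model

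$$m_k(d)=\max_{i\in P}\{f_i(x_k)+\langle\nabla f_i(x_k),d\rangle\}-F_k+\tfrac12\langle d,B_kd\rangle .\tag{2.1}$$

The trial step $d_k$ minimizes $m_k$ on the box $\|d\|_\infty\le\Delta_k$. Since $m_k(0)=0$, the predicted reduction is $\pi_k=-m_k(d_k)$. The corrected model is

$$\tilde m_k(d)=\max_{i\in P}\{f_i(x_k+d_k)+\langle\nabla f_i(x_k),d-d_k\rangle\}-F_k+\tfrac12\langle d,B_kd\rangle .\tag{2.2}$$

Minimizing these models on the box amounts to solving the quadratic programs (2.3) and (2.6) of [12], with the auxiliary variable eliminated.

**Algorithm 2.1.**

*Step 0.* Take $x_0\in\mathbf R^n$, $0<\Delta_0\le\Delta_{\max}$, $0<\mu\le2\beta<1$, $\theta\in(0,1)$, $\eta_{\max}\in[0,1)$ and $\varepsilon\ge0$. Put $C_0=F_0$, $Q_0=1$, $B_0=I$, $k=0$.

*Step 1.* Compute $d_k$. Stop if $\|d_k\|\le\varepsilon$.

*Step 2.* Find $\tilde d_k$ such that $d_k+\tilde d_k$ minimizes $\tilde m_k$ on the box. Replace $\tilde d_k$ by $0$ if $\|\tilde d_k\|>\|d_k\|$. Write $s_k(t)=td_k+t^2\tilde d_k$.

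*Step 3.* Call the iteration *successful* if

$$r_k:=\frac{C_k-F(x_k+s_k(1))}{\pi_k}>\mu .\tag{2.3}$$

In that case put $x_{k+1}=x_k+s_k(1)$, choose $\Delta_{k+1}\in[\Delta_k,\Delta_{\max}]$, and go to Step 5.

*Step 4.* Let $t_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ with

$$F(x_k+s_k(t))\le C_k-\beta t\langle d_k,B_kd_k\rangle .\tag{2.4}$$

Put $x_{k+1}=x_k+s_k(t_k)$ and choose $\Delta_{k+1}\in(0,\Delta_{\max}]$.

*Step 5.* For some $\eta_k\in[0,\eta_{\max}]$, put $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=(\eta_kQ_kC_k+F_{k+1})/Q_{k+1}$. Choose $B_{k+1}$, increase $k$ by one, and return to Step 1.

This is the algorithm of [12], with more freedom in the parameters and updates. There the radius is kept or enlarged after a successful iteration, up to $\Delta_{\max}$, and is reduced otherwise. A zero radius would stop the method at the next step. Hence every infinite run of the original algorithm is a run of Algorithm 2.1.

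**Lemma 2.1.** *We have $\pi_k\ge\frac12\langle d_k,B_kd_k\rangle$. In particular, $\pi_k>0$ in (2.3).*

**Proof.** Put $b=\langle d_k,B_kd_k\rangle$ and let $0<t<1$. The point $td_k$ lies in the box, and the piecewise linear part of $m_k$ is convex and vanishes at $0$. Thus

$$-\pi_k\le m_k(td_k)\le t\left(-\pi_k-\tfrac12b\right)+\tfrac12t^2b .$$

This gives $\pi_k\ge tb/2$. Let $t\to1$. □

## 3. Convergence analysis

We need only the following condition, which is Assumption 3.3 of [12].

**Assumption 3.1.** There are constants $\sigma_1,\sigma_2>0$ with $\sigma_1\|d\|^2\le\langle d,B_kd\rangle\le\sigma_2\|d\|^2$ for all $d$ and $k$.

**Lemma 3.1.** *Every iterate satisfies $F_k\le C_k\le F_0$. If $\{x_k\}$ is infinite and has an accumulation point, then*

$$\sum_k(C_k-F_{k+1})<\infty .\tag{3.1}$$

**Proof.** Either acceptance test gives $F_{k+1}\le C_k$. By induction, $1\le Q_k\le1/(1-\eta_{\max})$. Since $C_{k+1}=C_k-(C_k-F_{k+1})/Q_{k+1}$, we obtain

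$$F_{k+1}\le C_{k+1}\le C_k-(1-\eta_{\max})(C_k-F_{k+1})\le C_k .$$

This proves the first claim. If $x^*$ is an accumulation point, the nonincreasing sequence $C_k\ge F_k$ is bounded below by $F(x^*)$. Summing the middle inequality gives (3.1). □

For a compact set $U$, let

$$\omega(h)=\max\{\|\nabla f_i(y)-\nabla f_i(x)\|:\ i\in P,\ x\in U,\ \|y-x\|\le h\}.$$

The function $\omega$ is finite and nondecreasing, and $\omega(h)\to0$ as $h\to0$ by uniform continuity. The mean value theorem gives

$$|f_i(x+s)-f_i(x)-\langle\nabla f_i(x),s\rangle|\le\|s\|\,\omega(\|s\|)\qquad(x\in U,\ s\in\mathbf R^n).\tag{3.2}$$

We say that $t\in(0,1]$ is *rejected* at iteration $k$ if it violates (2.4), or if $t=1$ and (2.3) fails.

**Lemma 3.2.** *If $x_k\in U$ and $t$ is rejected at iteration $k$, then*

$$(1-2\beta)\pi_k\le2\|d_k\|\big[\omega(2t\|d_k\|)+t\,\omega(\|d_k\|)\big].\tag{3.3}$$

**Proof.** Put $e=\|d_k\|\,\omega(\|d_k\|)$. By (3.2), corresponding affine pieces in (2.1) and (2.2) differ by at most $e$, so $|\tilde m_k-m_k|\le e$ everywhere. Step 2 gives $\tilde m_k(d_k+\tilde d_k)\le\tilde m_k(d_k)$, whether or not $\tilde d_k$ is replaced by $0$. Hence $m_k(d_k+\tilde d_k)\le-\pi_k+2e$. Now

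$$s_k(t)=(1-t)\cdot0+(t-t^2)\,d_k+t^2\,(d_k+\tilde d_k)$$

is a convex combination, so $m_k(s_k(t))\le-t\pi_k+2t^2e$. Using (3.2) again, with $\|s_k(t)\|\le2t\|d_k\|$ and $B_k$ positive definite, we get

$$F(x_k+s_k(t))\le F_k-t\pi_k+2t^2e+2t\|d_k\|\,\omega(2t\|d_k\|).$$

On the other hand, rejection by either test implies

$$F(x_k+s_k(t))\ge C_k-2\beta t\pi_k\ge F_k-2\beta t\pi_k .$$

Here we use $\mu\le2\beta$ for (2.3), Lemma 2.1 for (2.4), and then Lemma 3.1. Compare the two bounds and divide by $t$. □

**Theorem 3.1.** *Let the $f_i$ be continuously differentiable and let Assumption 3.1 hold. Then Algorithm 2.1 is well defined. If it generates an infinite sequence $\{x_k\}$, every accumulation point of that sequence is a K-T point of (1.1).*

**Proof.** For fixed $k$ and $U=\{x_k\}$, the left side of (3.3) is positive and the right side tends to $0$ with $t$. So the search in Step 4 terminates, and the algorithm is well defined.

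Suppose that an accumulation point $x^*$ violates (1.2). By separation, there is a vector $v$ with $\langle\nabla f_i(x^*),v\rangle<0$ for all $i\in I_A(x^*)$. After scaling $v$ down, we have $\|v\|_\infty\le\Delta_{\max}$, and the continuous function

$$x\mapsto\max_{i\in P}\{f_i(x)+\langle\nabla f_i(x),v\rangle\}-F(x)+\tfrac12\sigma_2\|v\|^2$$

is negative at $x^*$. It is therefore at most $-c\Delta_{\max}$ on a cube $U=\{x:\|x-x^*\|_\infty\le\rho\}$, for some $c,\rho>0$. Let $K=\{k:x_k\in U\}$. For $k\in K$, the point $(\Delta_k/\Delta_{\max})v$ lies in the box, so convexity gives

$$\pi_k\ge-\frac{\Delta_k}{\Delta_{\max}}\,m_k(v)\ge c\Delta_k .\tag{3.4}$$

We claim that only finitely many $k\in K$ are unsuccessful. Otherwise, let $k\to\infty$ through these indices. The value $a_k=\min\{1,t_k/\theta\}$ is rejected: by (2.3) if $t_k=1$, and by (2.4) if $t_k<1$. From (3.3), (3.4) and $\|d_k\|\le\sqrt n\,\Delta_k$ we get

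$$0<\frac{(1-2\beta)c}{2\sqrt n}\le\omega(2a_k\|d_k\|)+a_k\,\omega(\|d_k\|).\tag{3.5}$$

By (2.4) and (3.1), $\beta\sigma_1t_k\|d_k\|^2\le C_k-F_{k+1}\to0$. Since $t_k\le1$, it follows that $a_k\|d_k\|\to0$. So the first term on the right of (3.5) tends to $0$. The second does too, because both of its factors are bounded and $\min\{a_k,\|d_k\|\}\to0$. This contradiction proves the claim.

Thus every large $k\in K$ is successful and satisfies $C_k-F_{k+1}>\mu\pi_k\ge\mu c\Delta_k$. By (3.1),

$$\sum_{k\in K}\Delta_k<\infty .\tag{3.6}$$

Since $x^*$ is an accumulation point, we can choose $k_0$ so that all $k\in K$ with $k\ge k_0$ are successful and

$$\|x_{k_0}-x^*\|_\infty+\sum_{k\in K,\ k\ge k_0}\Delta_k\le\rho .$$

A successful step has $\|x_{k+1}-x_k\|_\infty\le\Delta_k$, so by induction $x_k\in U$ for every $k\ge k_0$. All these iterations are then successful, and Step 3 gives $\Delta_k\ge\Delta_{k_0}>0$ for every $k\ge k_0$. This contradicts (3.6). □

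**Remark 3.1.** Theorem 3.1 contains [12, Theorem 3.1]. If the level set $\{x:F(x)\le F_0\}$ is compact, as assumed there, Lemma 3.1 also shows that an infinite run has accumulation points. Compactness has no other role.

**Remark 3.2.** Without a multiplier bound, a proof must use more about the correction than $\|\tilde d_k\|\le\|d_k\|$. To see this, take $n=p=1$, $F(x)=x$, $B_k=1$, $\eta_k=0$, $\theta=1/2$ and $\Delta_0\le1$. Halve the radius after each failure, and replace Step 2 by $\tilde d_k=-d_k$. Then $d_k=-\Delta_k$, $r_k=0$ and $t_k=1/2$ for all $k$, so $x_k$ converges to the nonstationary point $x_0-\Delta_0/2$. In our proof, the single inequality $\tilde m_k(d_k+\tilde d_k)\le\tilde m_k(d_k)$ excludes this behavior.

## 4. Conclusions

For continuously differentiable functions and bounded, uniformly positive definite model matrices, every accumulation point of the method of [12] is a K-T point. The proof uses only convexity, the mean value theorem, separation and a telescoping sum. It needs no optimality conditions for the subproblems, no convergence or boundedness of multipliers, and no constraint qualification. One estimate, (3.3), yields both the termination of the search and the eventual success of the ratio test near a nonstationary point.

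## References

[1] R. Fletcher, A model algorithm for composite nondifferentiable optimization problems, Mathematical Programming Study 17 (1982) 67–76.

[2] Y. Yuan, Conditions for convergence of trust region algorithms for nonsmooth optimization, Mathematical Programming 31 (1985) 220–228.

[3] R. Fletcher, Second order corrections for non-differentiable optimization, in: G.A. Watson (Ed.), Numerical Analysis, Springer, Berlin, 1982.

[4] Y. Yuan, On the superlinear convergence of a trust region algorithm for nonsmooth optimization, Mathematical Programming 31 (1985) 269–285.

[5] J.V. Burke, Descent methods for composite nondifferentiable optimization problems, Mathematical Programming 33 (1985) 260–279.

[6] J.V. Burke, A. Engle, Line search and trust-region methods for convex-composite optimization, arXiv:1806.05218, 2018.

[7] J.L. Zhou, A.L. Tits, Nonmonotone line search for minimax problems, Journal of Optimization Theory and Applications 76 (1993) 455–476.

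[8] F.S. Wang, K.C. Zhang, A hybrid algorithm for nonlinear minimax problems, Annals of Operations Research 164 (2008) 167–191.

[9] F.S. Wang, Y.P. Wang, Nonmonotone algorithm for minimax optimization problems, Applied Mathematics and Computation 217 (2011) 6296–6308.

[10] H.C. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM Journal on Optimization 14 (2004) 1043–1056.

[11] J.T. Mo, C.Y. Liu, S.C. Yan, A nonmonotone trust region method based on nonincreasing technique of weighted average of the successive function values, Journal of Computational and Applied Mathematics 209 (2007) 97–108.

[12] F.S. Wang, C.L. Wang, An adaptive nonmonotone trust-region method with curvilinear search for minimax problem, Applied Mathematics and Computation 219 (2013) 8033–8041.

[13] A. De Marchi, Proximal gradient methods beyond monotony, arXiv:2211.04827, 2022.

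[14] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.
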